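# Single-Peaked Rewards Can Force Arbitrarily Many Thresholds in Mean Field Competitive Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the model of Yang, Iyer and Frazier, in which agents move among locations with randomly varying resources. When an agent's reward decreases with the crowd at her location, the model has an equilibrium with one threshold per resource level. We show that for single-peaked rewards, which first rise and then fall, no bounded number of thresholds suffices.

For one fixed binary resource process, a suitable reward and agent density force any finite pattern of stay and switch decisions in *every* equilibrium, provided the survival probability is small enough. With a suitable three-level resource process, the same holds for every survival probability and density. The reward then needs only one arbitrarily small increase, from one agent to two.

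For binary resources we also determine what structure remains. The value of staying at a location without resource is always single-peaked. If each decision may lose $\varepsilon$ times the mean reward per period, then $\Theta(1/\varepsilon)$ thresholds, counted by total variation, are necessary and sufficient in the worst case.

## 1 Introduction

We consider agents who compete for resources that appear and disappear at a large number of locations. An agent's reward is the local resource level times a function $f$ of the number of agents present. From time to time she chooses between staying and trying a random new location.

Yang, Iyer and Frazier [10] introduced this game and studied it for non-increasing $f$. They showed that best responses can be taken to be threshold strategies, and that there is a mean field equilibrium in such strategies. The threshold structure makes the equilibrium a plausible description of behavior, and their method for computing it relies on that structure.

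We ask how far it extends. The natural next class consists of single-peaked rewards. Here one would expect two thresholds, with agents leaving when a location is too empty or too crowded. If the resource level never changes, the value of staying is indeed single-peaked.

A changing resource removes every such bound. In the binary model, for all parameter values, any finite set of crowd sizes above one can be the set on which the unique best response stays. The reward that achieves this satisfies all the inequalities $f(n)\ge f(n+1)$ except the first, and violates that one by arbitrarily little.

Our main results force arbitrary finite patterns in every equilibrium, where the arrival rate, the payoff from switching and the other agents' behavior are all endogenous. We do this with two resource levels when the survival probability is small, and with three levels for every survival probability.

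The patterns survive approximate optimization, which gives a lower bound of order $1/\varepsilon$ on the number of thresholds in an $\varepsilon$-equilibrium. For binary resources and single-peaked rewards we prove a matching upper bound of $4/\varepsilon+1$, independent of all model parameters.

**Examples.** Two of the applications in [10], online communities and research areas, are described there as working best at an intermediate size. They therefore fall outside the threshold theorem.

To see why they can behave badly, consider a forum whose topic is currently popular and which is somewhat overcrowded. An additional member lowers a participant's enjoyment now. But members drift away when interest lapses, so the additional member also makes it likelier that the forum is still viable when interest returns. These effects have opposite signs, and we show that they can alternate in strength at every crowd size in a long range.

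**Related Work.** The closest work is [10] and its journal version [11]. The latter proves that an equilibrium exists for general rewards and finitely many resource levels, and obtains thresholds for non-increasing rewards. We know of no earlier bound, upper or lower, on the number of thresholds for single-peaked rewards in this model. General structural results for mean field equilibria [1, 9] also rest on monotonicity assumptions.

The expectation of two thresholds comes from the total positivity of birth–death processes [6] and the related theory of unimodality preservation [7]. With a binary resource, the state space is a ladder instead of a path. Our upper bound applies a planarity argument to the regions of this ladder on which a function has constant sign. Arguments of that kind appear in [5], and the link between planarity and total positivity is developed in [3]. Our lower bound uses balayage, a classical tool of Markov chain potential theory [8].

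Optimal stopping problems with disconnected continuation regions are well known; see [2, 4] for recent examples. In our setting the reward must be single-peaked, and the dynamics and stopping payoff must arise in equilibrium.

## 2 Model

There are $\beta>0$ agents per location. Each location's resource level follows an independent Markov chain on a finite subset of $[0,\infty)$, with rates $\mu_{zy}>0$. The resource is *binary* if its levels are $\{0,1\}$, as in [10].

Each agent has a Poisson clock, whose rate we normalize to one. When it rings, she receives $zf(n)$, where $z$ is the local resource level and $n\ge1$ counts the agents present, including herself. She then survives with probability $\gamma\in(0,1)$ and either stays or switches to a uniformly random location. An agent who does not survive is replaced at a random location.

A *reward function* $f$ is non-negative, is not identically zero, and tends to zero. Write $\Delta u(n)=u(n+1)-u(n)$. A sequence $u$ is *single-peaked* if there are no $i<j$ with $\Delta u(i)<0<\Delta u(j)$. A reward function is *$\delta$-almost decreasing* if
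$$f(1)<f(2)\le(1+\delta)f(1)\qquad\text{and}\qquad f(2)\ge f(3)\ge\cdots.$$
Such a function is single-peaked. All norms below are supremum norms.

## 3 Limiting infinite system

We work in the infinite system of [10], with the general Markovian strategies of [11].

### 3.1 Location dynamics

A strategy $\sigma$ gives the probability $\sigma(z,n)$ of staying in state $(z,n)$. Agents arrive at a location at rate $\kappa$ and leave at total rate $n(1-\gamma\sigma(z,n))$. Let $\pi$ be the stationary law of the resulting chain.

For an agent who remains at the location, the others leave at rate
$$d(z,n)=(n-1)(1-\gamma\sigma(z,n)).$$
The chain she observes has generator $A$, where
$$
\begin{aligned}
B_zu(n)&=\kappa\Delta u(n)-d(z,n)\Delta u(n-1),\\
AU(z,n)&=B_zU(z,\cdot)(n)+\sum_{y\ne z}\mu_{zy}\bigl(U(y,n)-U(z,n)\bigr).
\end{aligned}
$$
The Markov kernel $\mathcal R=(I-A)^{-1}$ gives the law of the state at her next clock ring.

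### 3.2 Agent's decision problem

Let $C>0$ be the payoff from switching. The value of staying, denoted $\hat V$ in [10], is the bounded solution of
$$V=\mathcal R\bigl(zf+\gamma\max\{V,C\}\bigr).\tag{1}$$
Put $U=V-C$, $w=(1-\gamma)C$ and $h(x)=x-\gamma x^+$. Then (1) is equivalent to
$$h(U)=zf-w+AU.\tag{2}$$
Since $V\ge\gamma C$, we have $U\ge-w$. A *best response* stays where $U>0$ and switches where $U<0$.

### 3.3 Mean field equilibrium

The density and the switching payoff must satisfy
$$\sum_{z,n}n\,\pi(z,n)=\beta,\qquad \sum_{z,n}\pi(z,n)V(z,n+1)=C.\tag{3}$$

**Definition 1.** For $\varepsilon\ge0$, an *$\varepsilon$-equilibrium* is a triple $(\sigma,\kappa,C)$ satisfying (3), with $\sigma=1$ wherever $U>\varepsilon w$ and $\sigma=0$ wherever $U<-\varepsilon w$. An *equilibrium* is a $0$-equilibrium.

An agent's clock rings $1/(1-\gamma)$ times on average, so $w$ is her optimal mean reward per period. The tolerance $\varepsilon w$ is imposed in every state, as exact optimality is in [10]. Under the assumptions of Section 2, an equilibrium always exists [11, Theorem 3.1].

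We count the thresholds of $\sigma$ at level $z$ by
$$\operatorname{Var}_z(\sigma)=\sum_{n\ge1}|\sigma(z,n+1)-\sigma(z,n)|.$$
For a pure strategy this is the number of changes of action. It is at most one for the randomized threshold strategies of [10].

## 4 Main results

We begin with the structure that single-peaked rewards preserve. All proofs are in Appendix A.

**Lemma 4.1.** *Let the resource be binary and $f$ be single-peaked. For any $\sigma$, $\kappa>0$ and $C>0$, the sequence $U(0,\cdot)$ is single-peaked, and*
$$\sum_{n\ge1}\bigl(\Delta\min\{U(1,\cdot),0\}(n)\bigr)^+\le2w.$$

Thus, without resource, the crowd sizes at which staying is optimal form an interval. With resource they need not. The next result should be compared with [10, Theorem 4.1].

**Theorem 4.1.** *Fix any binary resource process, $\gamma\in(0,1)$, strategy $\sigma$ for the other agents, and $\kappa,C,\delta>0$. For every finite $S\subseteq\{2,3,\dots\}$, there is a $\delta$-almost decreasing reward function for which the unique best response stays exactly when $z=1$ and $n\in S$.*

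We now turn to equilibria. Given $k\ge1$ and $S\subseteq\{1,\dots,k\}$, say that $\sigma$ *displays $S$ at level $z$ after $a$* if
$$\sigma(z,a+j)=\mathbf 1\{j\in S\},\qquad j=1,\dots,k.$$

**Theorem 4.2.** *There are absolute constants $c,\mu_*,c_0>0$ with the following property. For every $k$ and $S\subseteq\{1,\dots,k\}$, there are a density $\beta=O(k^2)$ and an integer $a$ such that, for a binary resource with $\mu_{01}=c$:*

1. *For $\mu_{10}=\mu_*$, there is a single-peaked reward function such that, for all sufficiently small $\gamma$, every equilibrium displays $S$ at level $1$ after $a$. Moreover, $\pi(1,a+j)\ge c_0/k$ for $j=1,\dots,k$.*
2. *There are a rate $\mu_{10}$ and a single-peaked reward function such that, for all sufficiently small $\gamma$, every $(c_0/k)$-equilibrium displays $S$ at level $1$ after $a$.*

In part 1, the resource process does not depend on the pattern, and the pattern governs a constant fraction of all locations.

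A third resource level removes the restriction on $\gamma$. For non-increasing rewards, the threshold theorem still holds with three levels [11].

**Theorem 4.3.** *For every $\gamma\in(0,1)$ there is $c_\gamma>0$ such that, for every $k$ and $S\subseteq\{1,\dots,k\}$:*

1. *For every $\beta,\delta>0$, there are a three-level resource process and a $\delta$-almost decreasing reward function for which every equilibrium displays $S$ at the top level after $1$.*
2. *There are a density, an integer $a$, a three-level resource process and a single-peaked reward function for which every $(c_\gamma/k)$-equilibrium displays $S$ at the top level after $a$.*

In our constructions for Theorem 4.2(2) and Theorem 4.3, the level carrying the pattern is a brief, large windfall with small stationary probability.

Finally, the binary lower bound has the correct order.

**Theorem 4.4.** *Every instance with a binary resource and a single-peaked reward function has, for each $\varepsilon>0$, an $\varepsilon$-equilibrium with*
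$$\operatorname{Var}_0(\sigma)\le2,\qquad \operatorname{Var}_1(\sigma)\le4/\varepsilon+1.$$

Conversely, for $\varepsilon\le c_0$, take $k=\lfloor c_0/\varepsilon\rfloor$ and let $S$ consist of the odd numbers in Theorem 4.2(2). Every $\varepsilon$-equilibrium of that instance has $\operatorname{Var}_1(\sigma)\ge c_0/\varepsilon-2$.

## 5 Proof outline

The proofs study $\Delta U$, the effect of one additional agent. For a binary resource it satisfies a maximum principle on the ladder $\{0,1\}\times\{1,2,\dots\}$, with sources $\Delta f$ only on the upper row.

Each connected region on which $\Delta U$ has one sign must contain a source of that sign. A valley of $U$ on the lower row would therefore force two disjoint paths to cross. This gives the first assertion of Lemma 4.1. Each rise of $U$ on the upper row is then bounded by rises of $f$ and of $U(0,\cdot)$, and each of these has only one ascent. A fixed point of a smoothed best response gives Theorem 4.4.

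For the lower bounds, we start with an increasing reward. We then lower it along a window of crowd sizes, so as to cancel $\Delta U(1,\cdot)$ throughout the window. The required decrements are expressed through first-entrance probabilities into the window.

On a path, only the endpoints of a window can be entered first. On the ladder, every point can be entered first, through the lower row. All the decrements are therefore strictly positive, which leaves room to perturb them and prescribe the signs of $U(1,\cdot)$.

It remains to control $\kappa$ and $C$ in every equilibrium. In the binary case, small $\gamma$ does this. In the three-level case, we arrange that agents must stay at one long-lived level and must leave another. Those two levels determine $\kappa$ and $C$, and the third carries the pattern.

## 6 Conclusion

The threshold theorem for competitive exploration does not extend to single-peaked rewards with any bounded number of thresholds. With three resource levels, it fails after an arbitrarily small violation of one inequality. For binary resources and single-peaked rewards, what remains is an interval rule when the resource is absent, and $\Theta(1/\varepsilon)$ thresholds in the worst case when it is present.

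We leave two questions open. The first is whether, for a binary resource and a fixed $\gamma$, every equilibrium can be forced to have arbitrarily many thresholds. The second is whether the $O(1/\varepsilon)$ upper bound holds for three or more levels.

## Appendix A: Proofs

### A.1 Preliminaries

**Lemma A.1.** *Let $\gamma\in[0,1)$.*

*(a) For bounded $g$, the equation $h(U)=g+AU$ has a unique bounded solution. It is monotone and $(1-\gamma)^{-1}$-Lipschitz in $g$. The same holds with $B_z$ in place of $A$.*

*(b) The mean of $n$ under $\pi$ lies in $[\kappa,\kappa/(1-\gamma)]$, and $\sum_z\pi(z,n)\le(\kappa/(1-\gamma))^n/n!$.*

*(c) If (3) holds, then $(1-\gamma)\beta\le\kappa\le\beta$ and $C\le\|V\|\le\|\mathcal R(zf)\|/(1-\gamma)$.*

*(d) Fix the resource process. Then $U$, $\mathcal R(zf)$ and $\pi$ are pointwise continuous in $(\sigma,f,\kappa,C,\gamma)$, and the two sums in (3) are continuous. Here $\sigma$ and $f$ converge pointwise, with $f$ uniformly bounded.*

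*Proof.* The chains are irreducible and dominated by $M/M/\infty$ queues. Hence they are non-explosive and positive recurrent.

(a) By Dynkin's formula, the equation is equivalent for bounded $U$ to $U=\mathcal R(g+\gamma U^+)$. The right side is a monotone $\gamma$-contraction.

(b) Balancing the flow between $n$ and $n+1$ gives
$$\kappa\sum_z\pi(z,n)=(n+1)\sum_z\pi(z,n+1)(1-\gamma\sigma(z,n+1)).$$
Sum this identity for the first claim, and iterate it for the second.

(c) The bounds on $\kappa$ follow from (b). Since $C$ is an average of $V$, we have $C\le\|V\|$. Now apply (1).

(d) Along a convergent sequence of data, $U$ and $\mathcal R(zf)$ are uniformly bounded, and (b) controls the tails of $\pi$. So every subsequence has a pointwise convergent further subsequence. Each defining equation has finitely many terms and passes to the limit, which uniqueness then identifies. The sums converge by dominated convergence. ∎

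### A.2 Structure of the value function

*Proof of Lemma 4.1.* Let $D(z,n)=U(z,n+1)-U(z,n)$ and $\mu_z=\mu_{z,1-z}$. By (2), $d(z,n)D(z,n-1)$ is bounded, so $D(z,n)\to0$. Differencing (2) gives
$$
\begin{aligned}
z\Delta f(n)={}&\Delta[h(U(z,\cdot))](n)+\bigl(\kappa+d(z,n+1)+\mu_z\bigr)D(z,n)\\
&-\kappa D(z,n+1)-d(z,n)D(z,n-1)-\mu_zD(1-z,n).
\end{aligned}\tag{4}
$$

Consider the ladder graph in which $(z,n)$ is adjacent to $(z,n\pm1)$ and $(1-z,n)$. Let $\Gamma$ be a connected component of $\{D>0\}$, and let $\Gamma_M$ be its part with $n\le M$. Let $(p_0,p_1)$ be the stationary law of the resource, so that $p_0\mu_0=p_1\mu_1$.

Multiply (4) by $p_z$ and sum over $\Gamma_M$. For each vertex of $\Gamma_M$, the negative coefficients of its $D$-value in the neighboring equations total at most the positive coefficient in its own equation. Neighbors outside $\Gamma$ have $D\le0$ and contribute non-negative terms. Since $h$ has slope at least $1-\gamma$,
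$$\sum_{\Gamma_M}p_z\,z\Delta f(n)\ge(1-\gamma)\sum_{\Gamma_M}p_zD(z,n)-\kappa\max_z|D(z,M+1)|.$$
The right side is positive for large $M$. Thus $\Gamma$ contains a vertex $(1,n)$ with $\Delta f(n)>0$. In the same way, every component of $\{D<0\}$ contains a vertex $(1,n)$ with $\Delta f(n)<0$.

Suppose that $D(0,i)<0<D(0,j)$ with $i<j$. Then a path in $\{D<0\}$ joins $(0,i)$ to some $(1,i')$ with $\Delta f(i')<0$. A path in $\{D>0\}$ joins $(0,j)$ to some $(1,j')$ with $\Delta f(j')>0$. As $f$ is single-peaked, $j'<i'$.

The vertices $(0,i),(0,j),(1,i'),(1,j')$ lie in this cyclic order on the outer face of a finite ladder containing both paths. The paths must therefore share a vertex, which is impossible. Hence $U(0,\cdot)$ is single-peaked. (For a constant resource the components are intervals, and the same argument shows that $U$ is single-peaked.)

For the second assertion, write $u=U(1,\cdot)$ and set
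$$\ell=(1+\mu_{10})w,\qquad J(x)=h(x)+\mu_{10}x+\ell,\qquad F=f+\mu_{10}(U(0,\cdot)+w).$$
Equation (2) at level $1$ reads $J(u)=F+B_1u$. The function $J$ is increasing, and
$$\min\{J(u),\ell\}=(1+\mu_{10})(w+\min\{u,0\}).\tag{5}$$

Define $\operatorname{Rise}(g)=\sum_n(\Delta g(n))^+$. Let $[i,j]$ be a maximal interval on which $u$ strictly increases. Then $B_1u(i)\ge0\ge B_1u(j)$, so $J(u(i))\ge F(i)$ and $J(u(j))\le F(j)$. On this interval, the rise of $\min\{J(u),\ell\}$ is thus at most that of $\min\{F,\ell\}$. The same conclusion holds if $j=\infty$, because then $B_1u(n)\le\kappa\Delta u(n)\to0$.

Both summands of $F$ are non-negative and single-peaked. After truncation at $\ell$, each has rise at most $\ell$, and truncating them does not change $\min\{F,\ell\}$. Consequently
$$\operatorname{Rise}(\min\{J(u),\ell\})\le\operatorname{Rise}(\min\{F,\ell\})\le2\ell.$$
Together with (5), this proves the lemma. ∎

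*Proof of Theorem 4.4.* Give strategies the product topology and restrict $\kappa$ to $[(1-\gamma)\beta,\beta]$. On this compact set, $\sum\pi(z,n)\mathcal R(zf)(z,n+1)$ is positive and continuous. Let $C_->0$ be its minimum, and let $C_+=\|f\|/(1-\gamma)$.

For $C\in[C_-,C_+]$, map $(\sigma,\kappa,C)$ to $(\sigma',\kappa',C')$, where
$$\sigma'=\Bigl(1+\frac{\min\{U,0\}}{\varepsilon w}\Bigr)^+,\qquad C'=\sum\pi(z,n)V(z,n+1),$$
and $\kappa'$ is the projection of $\kappa+\beta-\sum n\pi(z,n)$ onto $[(1-\gamma)\beta,\beta]$. By (1), $C'\in[C_-,C_+]$. The map is continuous by Lemma A.1(d), so the Schauder–Tychonoff theorem gives a fixed point.

At this point, a mean below $\beta$ would force $\kappa=\beta$, and a mean above $\beta$ would force $\kappa=(1-\gamma)\beta$. Both contradict Lemma A.1(b). So (3) holds, and the fixed point is an $\varepsilon$-equilibrium.

By Lemma 4.1, $\sigma(0,\cdot)$ is single-peaked, so its variation is at most $2$. The same lemma gives $\operatorname{Rise}(\sigma(1,\cdot))\le2/\varepsilon$. The variation of a $[0,1]$-valued sequence is at most twice its rise plus one. ∎

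### A.3 Prescribing a best response

For $S\subseteq\{2,\dots,N\}$ and $\xi\in[0,1]$, define $u_\xi(1)=-1$, $u_\xi(n)=\xi$ for $n\in S$, and $u_\xi(n)=-\xi$ otherwise.

**Lemma A.2.** *Let $B$ be any generator of the form $B_z$, and let $\alpha>0$. For all sufficiently small $\xi\ge0$, the sequence $q_\xi=(\alpha-B)^{-1}u_\xi$ is negative and strictly increasing.*

*Proof.* Let $e_m(n)=\mathbf E_n[e^{-\alpha\zeta_m}]$, where $\zeta_m$ is the hitting time of $m$. The chain moves by unit steps, so $e_m(n)$ is positive and strictly decreasing for $n\ge m$. We have $q_0(n)=e_1(n)q_0(1)$ and $q_0(1)<0$, which settles $\xi=0$.

Since $\|q_\xi-q_0\|\le\xi/\alpha$, for small $\xi$ the sequence $q_\xi$ strictly increases on $\{1,\dots,N\}$ and $q_\xi(N)+\xi/\alpha<0$. For $n\ge N$, the strong Markov property gives
$$q_\xi(n)+\xi/\alpha=e_N(n)\bigl(q_\xi(N)+\xi/\alpha\bigr),$$
and the claim follows. ∎

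*Proof of Theorem 4.1.* Apply Lemma A.2 with $B=B_0$ and $\alpha=1+\mu_{01}$. For $\eta>0$, set
$$U(1,\cdot)=\eta u_\xi,\qquad U(0,\cdot)=-\frac{w}{1+\mu_{01}}+\eta\mu_{01}q_\xi<0.$$
This satisfies (2) at level $0$. It satisfies (2) at level $1$ for the bounded reward
$$\tilde f=w\Bigl(1+\frac{\mu_{10}}{1+\mu_{01}}\Bigr)+\eta g_\xi,\qquad
g_\xi=h(u_\xi)+\mu_{10}u_\xi-B_1u_\xi-\mu_{01}\mu_{10}q_\xi.$$

At $\xi=0$ we have $g_0(1)<0$, because $\mu_{01}\|q_0\|<1$. For $n\ge2$,
$$g_0(n)=d(1,2)\mathbf 1\{n=2\}-\mu_{01}\mu_{10}q_0(n),$$
which is positive and strictly decreasing.

For $n\ge N+2$, the first three terms of $g_\xi$ are constant, so $g_\xi$ decreases there by Lemma A.2. The finitely many remaining strict inequalities persist for small $\xi>0$. Fix such a $\xi$. Then take $\eta$ so small that $\tilde f>0$ and $\tilde f(2)\le(1+\delta)\tilde f(1)$.

Finally, let $f=\tilde f\,\mathbf 1\{n\le M\}$. By Lemma A.1(a) and (d), the corresponding solution of (2) is at most $U$ and tends to $U$ pointwise as $M\to\infty$. For large $M$, it is positive on the finite set $\{1\}\times S$ and negative everywhere else. ∎

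### A.4 Prescribing every equilibrium with two levels

Let $L$ be the generator $B_z$ with $d(z,n)=n-1$. Its chain, started at $n$, has law
$$N_t\sim1+\operatorname{Bin}(n-1,e^{-t})+\operatorname{Poi}(\kappa(1-e^{-t})),\tag{6}$$
with independent summands. It is reversible with respect to the law $\nu$ of $1+\operatorname{Poi}(\kappa)$.

Put $R_\alpha=(\alpha-L)^{-1}$. An additional initial agent is still present at time $t$ with probability $e^{-t}$, so
$$\Delta R_\alpha=R_{\alpha+1}\Delta.\tag{7}$$

Write $c=\mu_{01}$, $\mu=c+\mu_{10}$, $p=c/\mu$ and $f=\varphi/p$. At $\gamma=0$, the resource and the crowd are independent. Equations (1) and (3) then give
$$\kappa=\beta,\qquad C=\nu(\varphi),\qquad V(1,\cdot)=T\varphi,\quad\text{where } T=R_1+\frac{\mu_{10}}cR_{1+\mu}.\tag{8}$$
For bounded $\varphi$, as $\mu_{10}\to\infty$, $T\varphi$ converges pointwise to $T_\infty\varphi=R_1\varphi+\varphi/c$. We include this limit by allowing $\mu_{10}=\infty$.

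**Lemma A.3.** *There are absolute constants $c\ge2$, $\mu_*,c_1>0$ and integers $\Lambda\ge2$, $k_0$ with the following property. Let $k\ge k_0$, $r=\Lambda k$, $\kappa=r^2$ and $a=r^2-r$. Let $s_1,\dots,s_k\in\{-1,1\}$ and $\mu_{10}\in\{\mu_*,\infty\}$. Then there are $\tau>0$ and a single-peaked $\varphi$ with $0<\varphi\le1+2c$ such that*
$$T\varphi(a+j)-\nu(\varphi)=\tau s_j,\qquad j=1,\dots,k.$$
*For $\mu_{10}=\infty$ one can take $\tau=c_1/(4r)$.*

*Proof.* **Step 1: the constants.** If $r\to\infty$ and $(n-r^2)/r\to x$, then (6) and the central limit theorem give
$$(N_t-r^2)/r\Rightarrow X_t^x\sim\mathcal N(xe^{-t},1-e^{-2t}).$$
This holds along every such sequence, so the limits below are uniform for $x$ in compact sets.

For $b\in(0,1)$, let $\rho_b$ equal $0$ up to $-1-b$, equal $1$ from $-1$ onward, and be linear in between. Let $X$ be standard normal, with distribution function $\Phi$. As $b\to0$,
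$$\mathbf E\rho_b(X)-\int_0^\infty e^{-t}\,\mathbf E\rho_b(X_t^{-1})\,dt\ \longrightarrow\ \Phi(1)-\int_0^\infty e^{-t}\Phi\Bigl(\sqrt{\tfrac{1-e^{-t}}{1+e^{-t}}}\Bigr)dt>0.$$
Fix $b$ and $c\ge2$ so that the left side exceeds $3/c$. Set $\varphi_0(n)=\rho_b((n-r^2)/r)$. For large $r$,
$$\nu(\varphi_0)-R_1\varphi_0(a)\ge3/c.\tag{9}$$

We have $0\le\Delta\varphi_0\le1/(br)$. The upper bound is attained on $[a-br,a-1]$, and $\Delta\varphi_0$ vanishes from $a$ onward. The central limit theorem therefore gives a constant $c_1>0$ such that, for large $r$,
$$c_1/r\le R_2\Delta\varphi_0(n)\le1/(2br),\qquad a\le n\le a+r.\tag{10}$$

Fix an integer $\Lambda>\max\{24c^2/b,\ 8c/(bc_1)\}$. Let
$$W=\{a,\dots,a+k-1\},\qquad Y=[-1,-1+1/\Lambda].$$
As $t\to0$, $\inf_{x\in Y}\mathbf P(X_t^x\in Y)\to1/2$. We can thus fix $\mu_*\ge2+c$, and then $k_0$, so that for $k\ge k_0$ both (9) and (10) hold and
$$(2+c+\mu_*)\,R_{2+c+\mu_*}(j,W)\ge1/3,\qquad j\in W.\tag{11}$$

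**Step 2: positive decrements.** By (7), $\Delta T=G\Delta$, where
$$G=R_2+\frac{\mu_{10}}cR_{2+\mu},\qquad\text{or}\qquad G=R_2+I/c\quad\text{if }\mu_{10}=\infty.$$
This operator is self-adjoint and positive definite on $\ell^2(\nu)$, so its restriction to $W\times W$ is invertible.

Put $s(a)=0$ and $s(a+j)=s_j$. Define $y$, supported on $W$, by
$$Gy=G\Delta\varphi_0-\tau\Delta s\quad\text{on }W.\tag{12}$$
We claim that $y>0$ on $W$ for a suitable $\tau\in(0,k/(br)]$.

Suppose first that $\mu_{10}=\mu_*$. Then $pG(i,n)$ is the Green function from $(1,i)$ to $(1,n)$ of the resource–crowd chain killed at rate $2$. Let $\Pi(i,j)$ be the probability that this killed chain, started at $(1,i)$, first enters $\{1\}\times W$ at $(1,j)$. For $n\in W$,
$$G(i,n)=\sum_{j\in W}\Pi(i,j)G(j,n).$$
By reversibility, the solution of (12) at $\tau=0$ is
$$y(j)=\frac1{\nu(j)}\sum_{i<a}\nu(i)\Delta\varphi_0(i)\Pi(i,j).$$
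Every $\Pi(i,j)$ in this sum is positive, since the chain can drop to level $0$, move to $j$, and return to level $1$. So $y>0$ on $W$ at $\tau=0$, and hence also for small $\tau>0$.

Suppose next that $\mu_{10}=\infty$, and take $\tau=c_1/(4r)$. By (10), $c_1\le1/(2b)$, and the right side $v$ of (12) lies in $[c_1/(2r),1/(br)]$.

Every atom of a Poisson law with mean $m$ is at most $m^{-1/2}$. Hence (6) gives
$$R_2(n,j)\le\frac1r\int_0^\infty\frac{e^{-2t}}{\sqrt{1-e^{-t}}}\,dt=\frac4{3r}.$$
The matrix $Q=cR_2|_{W\times W}$ thus has norm at most $2c/\Lambda\le1/2$. Since $y/c=(I+Q)^{-1}v$,
$$\|y/c-v\|\le\frac{4c}{\Lambda br}<\frac{c_1}{2r}.$$
Again $y>0$ on $W$.

**Step 3: the total decrement is small.** On $W$ we have $1\le\nu(n+1)/\nu(n)\le r/(r-1)$. As $k\le r/2$, the values of $\nu$ on $W$ differ by a factor of at most $2$. Reversibility, (11) and $\mu_*\ge2+c$ then give
$$\sum_{n\in W}G(n,j)\ge\frac1{12c},\qquad j\in W.$$
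For $\mu_{10}=\infty$ this inequality is immediate.

The row sums of $G$ are at most $1/2+1/c\le1$. Summing (12) over $W$, we obtain
$$\sum_{j\in W}y(j)\le12c\Bigl(\frac k{br}+\tau\Bigr)\le\frac{24c}{b\Lambda}\le\frac1c.$$

**Step 4: matching the switching payoff.** Let $\varphi_1(n)=\varphi_0(n)-\sum_{j<n}y(j)$. This sequence is single-peaked, takes values in $[0,1]$, and satisfies $\varphi_0-1/c\le\varphi_1\le\varphi_0$. Also $T\varphi_1(a)\le R_1\varphi_0(a)+1/c$, so (9) gives
$$1/c\le\nu(\varphi_1)-T\varphi_1(a)\le1.$$

The constant $T1-1$ is at least $1/(2c)$. Hence there is $m\in(0,2c]$ such that $\varphi=\varphi_1+m$ satisfies $T\varphi(a)=\nu(\varphi)$. By (12), $\Delta T\varphi=\tau\Delta s$ on $W$. Summing from $a$ proves the lemma. ∎

*Proof of Theorem 4.2.* By decreasing $c_0$, we may assume $k\ge k_0$. Apply Lemma A.3 with $s_j=1$ exactly for $j\in S$, and put $\beta=r^2$. Use $\mu_{10}=\mu_*$ for part 1 and $\mu_{10}=\infty$ for part 2.

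Replace $\varphi$ by $\varphi\mathbf 1\{n\le M\}$ for a large $M$. In part 2, also replace $\mu_{10}=\infty$ by a large finite rate. By pointwise convergence, these choices can be made so that
$$s_j\bigl(T\varphi(a+j)-\nu(\varphi)\bigr)\ge\tau/2,\qquad j=1,\dots,k.$$
Now $f=\varphi/p$ is a single-peaked reward function.

Take any sequence $\gamma\to0$ and any corresponding triples satisfying (3). By Lemma A.1(c) and (d), every subsequential limit satisfies (8). Therefore, uniformly over such triples, for sufficiently small $\gamma$,
$$s_jU(1,a+j)>\tau/4\quad(j=1,\dots,k),\qquad w\le2+2c.$$
Every $\varepsilon$-equilibrium with $\varepsilon\le\tau/(8+8c)$ then displays $S$. In part 2 we have $\tau=c_1/(4\Lambda k)$, which gives the stated tolerance.

In part 1, $\pi(1,a+j)$ converges in the same uniform sense to $p\,\mathbf P(\operatorname{Poi}(r^2)=a+j)$. Here $p$ is an absolute constant and $|a+j-r^2|\le r$. By Stirling's formula, the limit is at least an absolute constant times $1/k$. ∎

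### A.5 Prescribing every equilibrium with three levels

We keep the constant $c$ and the operator $T_\infty=R_1+I/c$, now for an arbitrary arrival rate $\kappa$.

**Lemma A.4.** *For each $\gamma\in(0,1)$ there is $\eta_0\in(0,1)$ with the following property. Let $0<\eta\le\eta_0$, $\|g\|\le1$, $\kappa>0$ and $\beta=\kappa(2-\gamma)/(2-2\gamma)$. For $H=2,3,\dots$ there are instances with levels $\{0,1,H\}$ and reward $(1+\eta g)\mathbf 1\{n\le H\}$ such that, for any $\varepsilon\le1/(2+2c)$ and any sequence of their $\varepsilon$-equilibria,*
$$\lim_{H\to\infty}\frac{U(H,n)}w=\frac{c\eta}{1+c}\,T_\infty g(n)\qquad\text{for every }n.$$

*Proof.* Write $\tilde f=1+\eta g$, and let $\nu'$ be the law of $1+\operatorname{Poi}(\kappa/(1-\gamma))$. Define
$$\theta=\frac{\nu'(\tilde f)}{(2-\gamma)(1+c)-(1-\gamma)c\,\nu(\tilde f)}.\tag{13}$$
As $\eta\to0$, $\theta$ tends to $\theta_0=1/(2+c-\gamma)$, uniformly in $g$ and $\kappa$. Choose the rates
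$$\mu_{0H}=c,\qquad\mu_{H0}=H/\theta,\qquad\mu_{01}=\mu_{H1}=2/H,\qquad\mu_{10}=\mu_{1H}=1/H.$$
Level $1$ has stationary probability $1/2$. Level $H$ has stationary probability at most $c\theta/H$.

**Passing to the limit.** Before an agent's next clock ring, the expected number of visits to level $H$ is at most $1+c$. Each visit has mean length at most $\theta/H$. Hence $\|\mathcal R(zf)\|\le2(1+(1+c)\theta)$, and Lemma A.1(c) bounds $U$ and $w$ uniformly in $H$.

Pass to any subsequence along which $\sigma$, $U$, $\pi$, $w$ and the arrival rate converge pointwise. Call the limiting arrival rate $\kappa'$, and write $U_0,U_1,U_{\rm top}$ for the limits at the three levels. Dividing (2) at the top level by $H/\theta$, and taking limits at all levels, gives
$$
\begin{aligned}
U_{\rm top}&=U_0+\theta\tilde f,\\
h(U_0)&=c\theta\tilde f-w+B_0U_0,\\
h(U_1)&=\tilde f-w+B_1U_1.
\end{aligned}\tag{14}
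$$

By Lemma A.1(b), both conditions in (3) pass to the limit, and levels $0$ and $1$ each have mass $1/2$. Each of $\pi(0,\cdot)$ and $\pi(1,\cdot)$ satisfies the balance equations of its own birth–death chain. To see this for level $0$, add the balance equations at $(0,n)$ and $(H,n)$ before taking limits, so that the fast transitions cancel.

**Identifying the limit.** By Lemma A.1(a), as $\eta\to0$,
$$U_0=h^{-1}(c\theta_0-w)+o(1),\qquad U_1=h^{-1}(1-w)+o(1),$$
uniformly in $n$, $g$, $\kappa$ and the subsequence. The second condition in (3) gives
$$h^{-1}(c\theta_0-w)+h^{-1}(1-w)=o(1).$$
The left side has slope at most $-2$ in $w$ and vanishes at $w=(1+c)\theta_0$. Therefore
$$w=(1+c)\theta_0+o(1),\qquad U_0=-\theta_0+o(1),\qquad U_1=\theta_0+o(1).$$

For a sufficiently small $\eta_0$, depending only on $\gamma$, we get $U_0<-\varepsilon w$ and $U_1>\varepsilon w$ everywhere. The limiting strategy thus always switches at level $0$ and always stays at level $1$.

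The crowd sizes at these levels are then Poisson, with means $\kappa'$ and $\kappa'/(1-\gamma)$. The density condition forces $\kappa'=\kappa$. Averaging (14) under $\nu$ and $\nu'$, the second condition in (3) becomes
$$c\theta\,\nu(\tilde f)-w+\frac{\nu'(\tilde f)-w}{1-\gamma}=0.$$
By (13), $w=(1+c)\theta$. Finally, $U_0=c\theta R_1\tilde f-w$, so $U_{\rm top}=c\theta\eta\,T_\infty g$. Every subsequence has a further subsequence with this limit, which proves the lemma. ∎

*Proof of Theorem 4.3.* For part 1, choose $\kappa$ to give the required $\beta$ in Lemma A.4. Apply Lemma A.2 to the set $S+1$, with $N=k+1$, $B=L$ and $\alpha=1+c$. Put
$$g=\tfrac12(u_\xi-cq_\xi).$$
Then $\|g\|\le1$, and the resolvent identity gives $T_\infty g=u_\xi/(2c)$.

At $\xi=0$ we have $g(1)<0<g(2)$, and $g$ strictly decreases from $2$ onward. For small $\xi>0$, these properties persist up to $N+1$ by continuity, and beyond it by Lemma A.2.

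Choose $\eta\le\eta_0$ with $(1+\eta)/(1-\eta)\le1+\delta$. The rewards in Lemma A.4 are then $\delta$-almost decreasing. That lemma applies to every sequence of equilibria. So for all sufficiently large $H$, in every equilibrium, $U(H,n)$ has the sign of $u_\xi(n)$ for all $n\le k+1$. This proves part 1.

For part 2, we may again assume $k\ge k_0$. Take $\kappa$, $a$, $\varphi$ and $\tau=c_1/(4\Lambda k)$ from Lemma A.3, with $\mu_{10}=\infty$ and $s_j=1$ exactly for $j\in S$. The sequence
$$g=\frac1{1+2c}\Bigl(\varphi-\frac{\nu(\varphi)}{1+1/c}\Bigr)$$
is single-peaked, has $\|g\|\le1$, and satisfies $T_\infty g(a+j)=\tau s_j/(1+2c)$.

Apply Lemma A.4 with $\eta=\eta_0$, and set
$$c_\gamma=\min\Bigl\{\frac1{2+2c},\ \frac{c\,c_1\eta_0}{8\Lambda(1+c)(1+2c)}\Bigr\}.$$
Along any sequence of $(c_\gamma/k)$-equilibria, $s_jU(H,a+j)/w$ has limit at least $2c_\gamma/k$. For all sufficiently large $H$, every such equilibrium therefore displays $S$ at the top level after $a$. ∎
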